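\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}{Question}

\newcommand{\Next}{{\bigcirc}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\DeclareMathOperator{\ent}{ent}

\title{Topological Entropy in Dynamic Polyhedral Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic polyhedral logic is complete for rotations, so its theorems do not separate chaotic from periodic motion. We ask whether the logic of a single system, that is, the set of formulas valid for one PL homeomorphism of one compact polyhedron, determines the topological entropy of that system. Among systems of dimension at most two it does, and among the connected ones every upper bound on entropy is defined by an explicit set of reachability formulas. For every $d\geq3$, on the other hand, there are two PL homeomorphisms of $\T^{d-1}\times[0,1]$ with the same logic, one of entropy zero and one of positive entropy. Thus upper bounds on entropy are modally definable among connected systems of dimension at most $d$ if and only if $d\leq2$.
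\end{abstract}

\section{Introduction}

Since McKinsey and Tarski~\cite{MT}, modal formulas have served as descriptions of regions of a space. Dynamic topological logic~\cite{ADN,KM} sets the regions in motion by adding a continuous map and a `next' operator. Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia~\cite{DPL} recently gave this framework a geometric form. Their spaces are compact polyhedra, their regions are polyhedral sets, and their maps are piecewise-linear (PL) homeomorphisms. Their language includes the operator $\gamma$ of~\cite{LPR}, which asserts that one region can be reached by a path through another.

The completeness theorem of~\cite{DPL} shows that every satisfiable formula is satisfied by a rotation of finite order. Whatever a formula says about a chaotic map is therefore also true of some periodic map, and the language may appear blind to chaos. However, the rotation depends on the formula. This leaves room for the set $\Log(P,f)$ of \emph{all} formulas valid in a fixed system $(P,f)$ to carry real dynamical information. The standard measure of chaos is the topological entropy $\ent(f)$, and so we ask:
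\begin{center}
\emph{Does $\Log(P,f)$ determine $\ent(f)$?}
\end{center}

We answer this question in every dimension. Among systems of dimension at most two the answer is positive (Theorem~\ref{thm:two}). We write down formulas $\Hs_{m,n}$ which say that $f^n$ stretches $m$ disjoint strips across a box, and for connected $P$ of dimension at most two we prove that
\[
\ent(f)=\sup\Bigl\{\frac{\log m}{n}\ \Big|\ \lnot\Hs_{m,n}\notin\Log(P,f)\Bigr\}.
\]
Reachability is essential here: on a closed surface, all PL homeomorphisms of infinite order validate the same $\gamma$-free formulas.

In every dimension $d\geq3$ the answer is negative (Theorem~\ref{thm:three}). We construct PL homeomorphisms $f$ and $g$ of $\T^{d-1}\times[0,1]$, where $\T=\R/\Z$, which have the same logic although $\ent(g)=0<\ent(f)$. The map $g$ simply carries all interior points from one boundary component towards the other. The chaotic orbits of $f$ have to pass, again and again, through a gate whose width shrinks to zero at one point. An arbitrarily small push on a certain invariant torus shuts the gate. That torus is nowhere piecewise linear, so the push can be hidden inside a single cell of any given triangulation. We then show that all the pushed maps are simulated by the one map $g$, and that $g$ is in turn simulated by $f$.

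Modal definability of classes of polyhedra, without dynamics or reachability, was characterized by Gabelaia and Tognetti~\cite{GT}. We are not aware of earlier work on the modal definability of entropy, but our proofs draw on several ideas from dynamics. The formulas $\Hs_{m,n}$ transcribe topological horseshoes~\cite{KY} in the path form used by Papini and Zanolin~\cite{PZ}. Katok~\cite{Katok} showed that horseshoes account for the entropy of $C^{1+\varepsilon}$ surface diffeomorphisms, and Buzzi~\cite[Proposition 1.5]{Buzzi} proved the counterpart for piecewise affine homeomorphisms of compact affine surfaces. The dynamical part of Section~\ref{sec:two} is a version of Buzzi's theorem and follows the outline of his analysis. We give a direct proof because we need a specific crossing pattern, on polyhedra that need not be manifolds.

Our counterexample is a quasi-periodically forced Lozi map~\cite{Lozi}. Its gate is modelled on pinched skew products~\cite{Keller}; jumps of entropy for unforced Lozi maps were found by Yildiz~\cite{Yildiz}. Removing an obstruction to conjugacy by cutting it into small pieces is an idea of Bonatti, Crovisier, Vago and Wilkinson~\cite{BCVW}. Here the pieces must also leave a given triangulation exactly invariant.

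Section~\ref{sec:prelim} fixes the semantics and the facts about entropy that we use. Section~\ref{sec:horse} introduces the horseshoe formulas and proves that they give lower bounds on entropy. Section~\ref{sec:two} shows that these bounds are sharp in dimension two, and Section~\ref{sec:three} constructs the counterexamples. Section~\ref{sec:concl} lists some open questions.

\section{Language, Semantics and Entropy}\label{sec:prelim}

All polyhedra are compact, and we refer to~\cite{RS} for PL topology. A subset of a polyhedron $P$ is \emph{polyhedral} if it is a union of open cells (relative interiors of simplices) of some triangulation of $P$. Any finitely many polyhedral sets are unions of open cells of one triangulation. A \emph{system} is a pair $(P,f)$, where $f\colon P\to P$ is a PL homeomorphism. These are the h-dynamic polyhedral spaces of~\cite{DPL}. Dimension and connectedness of a system refer to $P$.

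\begin{defi}[\cite{DPL}]
Formulas are given by
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box\varphi\mid\gamma(\varphi,\varphi)\mid\Next\varphi\mid\Next^{-1}\varphi .
\]
A valuation on $(P,f)$ assigns a polyhedral set $\val p$ to each variable. It extends to formulas by the Boolean clauses and the following:
\begin{itemize}
\item $\val{\Box\varphi}$ is the interior of $\val\varphi$;
\item $\val{\Next\varphi}=f^{-1}\val\varphi$ and $\val{\Next^{-1}\varphi}=f\val\varphi$;
\item $x\in\val{\gamma(\varphi,\psi)}$ iff some path $\pi\colon[0,1]\to P$ has $\pi(0)=x$, $\pi((0,1))\subseteq\val\varphi$ and $\pi(1)\in\val\psi$.
\end{itemize}
\end{defi}

All truth sets are polyhedral~\cite[Section 3]{DPL}. We put $\Diamond\varphi:=\lnot\Box\lnot\varphi$ and $\forall\varphi:=\lnot\gamma(\top,\lnot\varphi)$. As noted in~\cite{LPR}, $\forall\varphi$ holds at $x$ iff $\varphi$ holds throughout the connected component of $x$.

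\begin{defi}
$\Log(P,f)$ is the set of formulas true at all points of $P$ under all valuations. A formula $\varphi$ is \emph{satisfiable in} $(P,f)$ if $\lnot\varphi\notin\Log(P,f)$. A property of systems is \emph{modally definable among} the members of a class if there is a set of formulas $\Delta$ such that a member $(P,f)$ has the property iff $\Delta\subseteq\Log(P,f)$.
\end{defi}

A subset of $P$ is \emph{$(n,\varepsilon)$-separated} if any two of its points $x\neq y$ satisfy $|f^i(x)-f^i(y)|>\varepsilon$ for some $0\leq i<n$. If $s(n,\varepsilon)$ is the largest size of such a set, the \emph{topological entropy} of $f$ is
\[
\ent(f)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1n\log s(n,\varepsilon).
\]
We use the following standard facts~\cite{Walters,Petersen}. The shift on sequences is written $\varsigma$.
\begin{itemize}
\item[(E1)] $\ent(f^n)=n\ent(f)$ for $n\geq1$. Entropy is unchanged by restriction to the non-wandering set, and the entropy on a union of two closed invariant sets is the larger of the two entropies. Isometries and homeomorphisms of finite graphs have entropy zero.
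\item[(E2)] A subshift over a finite alphabet carries an ergodic measure whose entropy is the exponential growth rate of the number of its words.
\item[(E3)] If $\mu$ is an ergodic measure of entropy $\eta$ on a subshift, then $-\frac1n\log\mu[\omega_0\dots\omega_n]\to\eta$ for almost every $\omega$ (Shannon--McMillan--Breiman).
\item[(E4)] If $T$ preserves a probability measure $\mu$, then $\limsup_n\mu(A\cap T^{-n}A)\geq\mu(A)^2$ for all measurable $A$ (Khintchine).
\end{itemize}
The \emph{future} of a two-sided sequence $\omega$ is $(\omega_i)_{i\geq0}$, and its \emph{past} is $(\omega_i)_{i\leq0}$. The next fact is also standard.

\begin{lemm}\label{lem:countable}
Let $\mu$ be an ergodic measure of positive entropy on a subshift, and let $B$ be measurable. If each future is shared by at most countably many elements of $B$, then $\mu(B)=0$. The same holds for pasts.
\end{lemm}

\begin{proof}
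The integral of $I(\omega)=-\log\mu(\omega_{-1}\mid\omega_0\omega_1\dots)$ is the entropy of $\mu$. By the chain rule and the ergodic theorem,
\[
-\log\mu(\omega_{-n}\dots\omega_{-1}\mid\omega_0\omega_1\dots)=\sum_{0\leq j<n}I(\varsigma^{-j}\omega)\longrightarrow\infty
\]
almost everywhere. So the conditional measure given the future almost surely has no atoms, and it gives measure zero to $B$. For pasts, reverse time.
\end{proof}

\section{The Horseshoe Formulas}\label{sec:horse}

In the following definition, $r$ names a box with two opposite sides $e_0$ and $e_1$. Each $s_i$ names a strip which cuts the box into a left part $a_i$ and a right part $b_i$.

\begin{defi}
Let $m\geq2$ and $n\geq1$, and take variables $r,e_0,e_1$ and $a_i,s_i,b_i$ for $1\leq i\leq m$. Let $\mathsf{box}$ be the conjunction of $\Diamond p\to p$, for each of these variables $p$, and of the following formulas, for all $i$ and all $j\neq i$:
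\[
\lnot(s_i\land s_j),\quad s_i\to\Next^nr,\quad r\to a_i\lor s_i\lor b_i,\quad\lnot(a_i\land b_i),\quad e_0\to a_i,\quad e_1\to b_i .
\]
For $l\in\{0,1\}$ put $\mathsf{cross}_i^l:=(s_i\land a_i\to\Next^ne_l)\land(s_i\land b_i\to\Next^ne_{1-l})$. The \emph{horseshoe formula} is
\[
\Hs_{m,n}:=e_0\land\gamma(r,e_1)\land\forall\,\mathsf{box}\land\bigwedge_{i=1}^m\bigl(\forall\,\mathsf{cross}_i^0\lor\forall\,\mathsf{cross}_i^1\bigr).
\]
\end{defi}

\begin{lemm}\label{lem:sound}
Let $(P,f)$ be a system of any dimension in which $f^n$ maps each component of $P$ to itself. If $\Hs_{m,n}$ is satisfiable in $(P,f)$, then $\ent(f)\geq\frac1n\log m$.
\end{lemm}

\begin{proof}
Work in the component of a point satisfying $\Hs_{m,n}$. There all the variables denote closed sets. Call a path in $\val r$ from $\val{e_0}$ to $\val{e_1}$ a \emph{crossing}. The first two conjuncts provide a crossing.

Let $\pi$ be any crossing and let $i\leq m$. Let $t_1$ be the first time at which $\pi$ is in $\val{b_i}$, and let $t_0<t_1$ be the last earlier time at which it is in $\val{a_i}$. Then $\pi([t_0,t_1])\subseteq\val{s_i}$, and the image of this subpath under $f^n$, or its reverse, is again a crossing.

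By induction on $k$, for every word $i_0\dots i_{k-1}$ each crossing contains a point $x$ with $f^{nj}(x)\in\val{s_{i_j}}$ for all $j<k$. The sets $\val{s_i}$ are compact and pairwise disjoint. Hence $s(nk,\varepsilon)\geq m^k$ for some $\varepsilon>0$ and all $k$.
\end{proof}

\section{Definability of Entropy in Dimension Two}\label{sec:two}

For the next three lemmas, fix a system $(P,f)$ with $\dim P\leq2$ and $\ent(f)>0$. Choose a triangulation such that $f$ is affine on each simplex. Let $\mathcal T$ be the set of its open triangles and $P_2$ the closure of their union. Both $P_2$ and the closure of $P\setminus P_2$ are invariant, and the latter is a finite graph. By (E1), $\ent(f)=\ent(f|_{P_2})$.

For $\omega\in\mathcal T^{\Z}$ and $i\leq0\leq j$, define the \emph{cylinder}
\[
C_{i,j}(\omega)=\bigcap_{l=i}^jf^{-l}(\omega_l).
\]
It is an open convex subset of $\omega_0$ on which $f^l$ is affine for $i\leq l\leq j$. For $i=0$ this follows by induction on $j$, and the other cylinders are affine images of these.

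Let $\Sigma$ be the subshift of those $\omega$ all of whose cylinders are non-empty. Let $N_n$ be the number of non-empty cylinders $C_{0,n}$, which is also the number of non-empty cylinders $C_{-n,0}$. Since $\bigcup\mathcal T$ is dense in $P_2$, every word with a non-empty cylinder extends to an element of $\Sigma$. So the growth rate of $\Sigma$ is $\eta=\lim_n\frac1n\log N_n$. The next two lemmas correspond to Propositions 1.1 and 2.6 of~\cite{Buzzi}.

\begin{lemm}\label{lem:upper}
$\ent(f)\leq\eta$.
\end{lemm}

\begin{proof}
The closures of the cylinders $C_{0,n}$ cover $P_2$. Let $C$ be one of these closures, choose an origin in its plane, and put $\delta=\varepsilon/\operatorname{diam}P$. If $x,y\in C$ and $x+\delta C$ meets $y+\delta C$, then $x-y=\delta(x'-y')$ for some $x',y'\in C$. As $f^i$ is affine on $C$, this gives $|f^i(x)-f^i(y)|\leq\varepsilon$ for $0\leq i\leq n$. So an $(n,\varepsilon)$-separated subset of $C$ yields disjoint translates of $\delta C$ inside $(1+\delta)C$. Comparing areas, $s(n,\varepsilon)\leq(1+1/\delta)^2N_n$ on $P_2$.
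\end{proof}

Thus $\eta>0$. By (E2), fix an ergodic measure $\mu$ of entropy $\eta$ on $\Sigma$. For $\omega\in\Sigma$ put
\[
W^s(\omega)=\bigcap_n\overline{C_{0,n}(\omega)},\qquad W^u(\omega)=\bigcap_n\overline{C_{-n,0}(\omega)} .
\]
These compact convex sets depend only on the future and only on the past of $\omega$, respectively.

\begin{lemm}\label{lem:cross}
For almost every $\omega$, the sets $W^s(\omega)$ and $W^u(\omega)$ are segments which meet in a single point $x(\omega)$, and this point is an endpoint of neither. Moreover, $f(x(\omega))=x(\varsigma\omega)$.
\end{lemm}

\begin{proof}
Put $X(\omega)=W^s(\omega)\cap W^u(\omega)$. For open convex sets that meet, closure commutes with intersection. Hence $X(\omega)=\bigcap_n\overline{C_{-n,n}(\omega)}$. This set is non-empty, and $f(X(\omega))=X(\varsigma\omega)$.

We first show that $B=\{\omega\mid X(\omega)\not\subseteq\omega_0\}$ is null. A segment meets at most $2N_n$ cylinders $C_{-n,n}$. Indeed, the cylinders $C_{0,n}$ and $C_{-n,0}$ cut out two families of at most $N_n$ disjoint intervals on it. The non-empty intersections of a member of one family with a member of the other have distinct left endpoints, and each of these is the left endpoint of a member.

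Now fix $n$ and $T\in\mathcal T$. The boundary of a slightly shrunken copy of $T$ meets every cylinder $C_{-n,n}\subseteq T$ whose closure meets $\partial T$. So there are at most $6N_n$ such cylinders, and the elements of $B$ have at most $6|\mathcal T|N_n$ different words $\omega_{-n}\dots\omega_n$. By (E3) and invariance, the words of length $2n+1$ whose measure exceeds $e^{-3n\eta/2}$ have total measure $o(1)$. Hence $\mu(B)\leq o(1)+6|\mathcal T|N_ne^{-3n\eta/2}\to0$.

Discard all shifts of $B$. For each remaining $\omega$ we have $f^i(X(\omega))\subseteq\omega_i$ for all $i$, so the remaining sets $X(\omega)$ are pairwise disjoint.

The planar interior of $W^s(\omega)$ lies in every $C_{0,n}(\omega)$, so different futures give disjoint interiors. Therefore only countably many futures have a two-dimensional $W^s$. The sequences with these futures form a null set, by Lemma~\ref{lem:countable} for pasts.

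For any other future, $W^s$ is a point or a segment, and the sets $X(\omega)$ belonging to this future are disjoint closed subintervals of it. Only countably many of them are non-degenerate or contain an endpoint of $W^s$. By Lemma~\ref{lem:countable}, almost surely $W^s(\omega)$ is a segment and $X(\omega)$ is a single point other than its endpoints. The argument for $W^u$ is symmetric.
\end{proof}

\begin{lemm}\label{lem:complete}
For all $0<\varepsilon<\eta/2$ and $q\geq1$ there are a multiple $n$ of $q$ and an integer $m>e^{n(\eta-2\varepsilon)}$ such that $\Hs_{m,n}$ is satisfiable in $(P,f)$.
\end{lemm}

\begin{proof}
Put $\delta=1/100$. Take $T\in\mathcal T$ and affine coordinates on its plane, and let $|\cdot|$ be the maximum norm in these coordinates. Call $\omega$ \emph{centred} if $\omega_0=T$ and there are vectors $\bu,\bs$ such that, with $x=x(\omega)$,
\[
x\pm4\bu\in W^u(\omega),\qquad x\pm4\bs\in W^s(\omega),\qquad |x|,\ |\bu-(1,0)|,\ |\bs-(0,1)|<\delta .
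\]
By Lemma~\ref{lem:cross}, almost every $\omega$ is centred for some member of a countable dense family of coordinate systems. Fix $T$ and coordinates for which the centred sequences have positive measure. By (E3), they contain a set $\Lambda$ of positive measure on which $\mu[\omega_0\dots\omega_n]\leq e^{-n(\eta-\varepsilon)}$ for all $n$ beyond some fixed bound. By (E4) for $\varsigma^q$, there are arbitrarily large multiples $n$ of $q$ for which the elements of $\Lambda\cap\varsigma^{-n}\Lambda$ have at least $\frac12\mu(\Lambda)^2e^{n(\eta-\varepsilon)}$ different words $\omega_0\dots\omega_n$.

For each such word choose $\omega\in\Lambda\cap\varsigma^{-n}\Lambda$. Let $x,\bu,\bs$ be its data, and $x',\bu',\bs'$ those of $\omega'=\varsigma^n\omega$. Let $\Phi$ be the affine map of the plane which agrees with $f^n$ on $C=C_{0,n}(\omega)$. We have
\[
f^n(W^s(\omega))\subseteq W^s(\omega'),\qquad f^{-n}(W^u(\omega'))\subseteq W^u(\omega)\cap\overline C .
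\]
So there are non-zero reals $\lambda_u,\lambda_s$ such that $\overline C$ contains $x\pm4\lambda_u\bu$ and $x\pm4\bs$, and
\[
\Phi(x+\xi\lambda_u\bu+\zeta\bs)=x'+\xi\bu'+\zeta\lambda_s\bs'\qquad(\xi,\zeta\in\R).
\]
By convexity, $C$ contains the parallelogram $Q$ given by $|\xi|,|\zeta|<2$. The area of $Q$ is at least $|\lambda_u|$, and that of $f^n(Q)$ is at least $|\lambda_s|$. For different words the sets $Q$ are disjoint subsets of $T$, and so are the sets $f^n(Q)$. After discarding at most $2\operatorname{area}(T)/\delta$ words, we may assume that $|\lambda_u|,|\lambda_s|\leq\delta$. For large $n$, the number $m$ of remaining words exceeds $e^{n(\eta-2\varepsilon)}$.

Let $R=[-1,1]^2$. Write $z\in R$ as $x+\xi\lambda_u\bu+\zeta\bs$, and put $w=(\xi\lambda_u,\zeta)$. Then $|z-w|\leq\delta(1+2|w|)$. This gives $|w|<1.04$, so $R\subseteq T$, and also
\begin{equation}\label{eq:est}
|z-(\xi\lambda_u,\zeta)|<0.04,\qquad|\Phi(z)-(\xi,0)|\leq\delta(|\xi|+3).
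\end{equation}
Put $\val r=R$, $\val{e_0}=\{-1\}\times[-1,1]$ and $\val{e_1}=\{1\}\times[-1,1]$. For the $i$th word, let $\ell$ be the first coordinate of $\Phi$ multiplied by the sign of $\lambda_u$, and put
\[
\val{a_i}=R\cap\{\ell\leq-1\},\qquad\val{s_i}=R\cap\{|\ell|\leq1\},\qquad\val{b_i}=R\cap\{\ell\geq1\}.
\]

If $z\in\val{s_i}$, then~\eqref{eq:est} gives $|\xi|<2$. Hence $z\in Q$, and $f^n(z)=\Phi(z)\in R$. In particular, the sets $\val{s_i}$ are pairwise disjoint. If $z\in\val{e_1}$, then $\xi\lambda_u>0.96$, so $\xi$ has the sign of $\lambda_u$ and $|\xi|>96$. Hence $\ell(z)>1$, so $\val{e_1}\subseteq\val{b_i}$. Likewise $\val{e_0}\subseteq\val{a_i}$. Finally, $f^n$ maps one of $\val{s_i\land a_i}$ and $\val{s_i\land b_i}$ into $\val{e_0}$ and the other into $\val{e_1}$. The remaining conditions are immediate, so $\Hs_{m,n}$ holds on $\val{e_0}$.
\end{proof}

\begin{thm}\label{thm:two}
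Let $(P,f)$ be a system of dimension at most two.
\begin{enumerate}
\item If $q\geq1$ and $f^q$ maps each component of $P$ to itself, then, with $\sup\varnothing=0$,
\[
\ent(f)=\sup\bigl\{\tfrac1n\log m\ \big|\ q\text{ divides }n\text{ and }\lnot\Hs_{m,n}\notin\Log(P,f)\bigr\}.
\]
\item If $(Q,g)$ is any system with $\Log(Q,g)\subseteq\Log(P,f)$, then $\ent(f)\leq\ent(g)$. In particular, two systems of dimension at most two with the same logic have the same entropy.
\item If $P$ is connected and $c\geq0$, then $\ent(f)\leq c$ iff $(P,f)$ validates $\lnot\Hs_{m,n}$ whenever $\log m>cn$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:sound}, the supremum in (1) is at most $\ent(f)$. If $\ent(f)>0$, Lemmas~\ref{lem:upper} and~\ref{lem:complete} give the reverse inequality. For (2), choose $q$ such that both $f^q$ and $g^q$ preserve all components. Every $\Hs_{m,n}$ satisfiable in $(P,f)$ is satisfiable in $(Q,g)$, so (1) and Lemma~\ref{lem:sound} apply. Item (3) follows from (1) with $q=1$.
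\end{proof}

\begin{remark}
Connectedness cannot be dropped from (3), whatever formulas are used. By~\cite[Section 5]{DPL}, a formula satisfiable in $(P,f)$ is satisfiable under a rotation of finitely many disjoint copies of $P$. This system has the same dimension and entropy zero.

Nor can $\gamma$ be dropped. Let $f,g$ be PL homeomorphisms of a closed surface, with $g$ of infinite order, and let a $\gamma$-free formula hold at $x$ under $f$. By the translation of~\cite[Section 5]{DPL}, we may assume that it is built from formulas $\Next^jp$ with $|j|\leq n$ by Boolean connectives and $\Box$. Choose a PL disc $U$ such that the sets $g^j(U)$, $|j|\leq n$, are disjoint, and a PL homeomorphism $\phi$ from $U$ onto a neighbourhood of $x$. Interpret $p$ as $\bigcup_{|j|\leq n}g^j\phi^{-1}f^{-j}\val p$. Since $\Box$ is local, the formula holds at $\phi^{-1}(x)$ under $g$.
\end{remark}

\section{Undefinability of Entropy from Dimension Three}\label{sec:three}

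We compare logics by means of the following notion of approximate conjugacy.

\begin{defi}
Two PL homeomorphisms $f,f'$ of $P$ \emph{agree on} a triangulation $K$ if $f(\sigma)=f'(\sigma)$ for every open cell $\sigma$ of $K$. We write $f\peq g$ if for every triangulation $K$ of $P$ there is a PL homeomorphism $c$ of $P$ such that $cgc^{-1}$ and $f$ agree on $K$.
\end{defi}

For example, $f$ and $fe$ agree on $K$ if $e$ is a PL homeomorphism supported in one open cell of $K$.

\begin{lemm}\label{lem:transfer}
If $f\peq g$, then $\Log(P,g)\subseteq\Log(P,f)$.
\end{lemm}

\begin{proof}
Let a valuation refute $\varphi$ in $(P,f)$. Choose $K$ so that the truth sets of all subformulas of $\varphi$ are unions of open cells. If $f'$ agrees with $f$ on $K$, then $f'\val{\Next\psi}=\val\psi$ for each subformula $\Next\psi$, and $f'\val\psi=\val{\Next^{-1}\psi}$ for each subformula $\Next^{-1}\psi$. By induction, all subformulas keep their truth sets when $f$ is replaced by $f'$. We may take $f'$ to be a PL conjugate of $g$, and PL conjugate systems have the same logic.
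\end{proof}

Fix $d\geq3$ and put $\Theta=\T^{d-2}$. Choose $L>30$ and $\alpha\in\Theta$ such that $1$, $1/L$ and the coordinates of $\alpha$ are rationally independent. For $\theta\in\Theta$, let $\|\theta\|$ be the distance from the first coordinate of $\theta$ to the nearest integer. Put
\[
\lambda=\tfrac1{100},\qquad k=\lambda^{-1}+\lambda,\qquad k'=\lambda^{-1}-\lambda,\qquad\kappa=2k/k'\in(2,\,2.01),
\]
and define
\[
b(\theta)=10^{-3}\sum_{j\in\Z}\lambda^{|j|}\bigl(\|\theta+j\alpha\|-\|j\alpha\|\bigr),\qquad a(\theta)=kb(\theta)-b(\theta+\alpha)-b(\theta-\alpha).
\]
The triangle inequality gives
\begin{equation}\label{eq:b}
0.97\,\|\theta\|\leq10^3\,b(\theta)\leq1.03\,\|\theta\| ,
\end{equation}
so $|a|<0.06$. In $a$ all terms with $j\neq0$ cancel, leaving $10^{-3}k'\|\theta\|$ plus a constant. Thus $a$ is PL.

The dynamics will come from the recurrence
\begin{equation}\label{eq:rec}
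x_{n+1}+x_{n-1}=k|x_n|-a(\theta+n\alpha)+\varepsilon_n\qquad(n\in\Z),
\end{equation}
where $\theta\in\Theta$ and $(\varepsilon_n)$ is a bounded non-negative perturbation. Write $b_n=b(\theta+n\alpha)$, $y_n=\max(0,-x_n)$ and $w_n=b_n-x_n$. Then~\eqref{eq:rec} reads $kw_n-w_{n+1}-w_{n-1}=2ky_n+\varepsilon_n$. On bounded sequences the operator on the left is invertible, and its inverse is convolution with $\lambda^{|n|}/k'$. So a bounded sequence $(x_n)$ solves~\eqref{eq:rec} iff
\begin{equation}\label{eq:green}
x_m=b_m-\sum_{n\in\Z}\lambda^{|m-n|}\bigl(\kappa y_n+\varepsilon_n/k'\bigr)\qquad(m\in\Z).
\end{equation}
The zero of $b$ is the gate described in the introduction. At most one bounded solution passes through it exactly, whereas many pass at a safe distance.

\begin{lemm}\label{lem:gate}
If $\theta=0$ and $(x_n)$ is a bounded solution of~\eqref{eq:rec}, then $x_n=b_n$ and $\varepsilon_n=0$ for all $n$.
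\end{lemm}

\begin{proof}
Since $b_0=0$, equation~\eqref{eq:green} gives $x_0\leq-\kappa y_0\leq0$. Hence $y_0=-x_0\geq\kappa y_0$, so $x_0=0$. The sum in~\eqref{eq:green} therefore vanishes for $m=0$, and all $y_n$ and $\varepsilon_n$ are zero.
\end{proof}

Let $E=\{\theta\mid\|\theta+j\alpha\|\geq\frac14\,5^{-|j|}\text{ for all }j\in\Z\}$. Its complement has Haar measure at most $\frac12\sum_j5^{-|j|}=\frac34$.

\begin{lemm}\label{lem:many}
Let $\theta\in\Theta$ and $F\subseteq\{n\mid\theta+n\alpha\in E\}$. Then~\eqref{eq:rec}, with all $\varepsilon_n=0$, has a solution such that $-b_n\leq x_n\leq0$ for $n\in F$, and $b_n/2\leq x_n\leq b_n$ for $n\notin F$.
\end{lemm}

\begin{proof}
Let $Y$ be the set of sequences $y$ which satisfy $0\leq y_n\leq b_n$ and vanish off $F$. Put $(Ay)_m=\kappa\sum_{n\neq m}\lambda^{|m-n|}y_n$. For $n\in F$ and any $m$, the bounds~\eqref{eq:b} give $b_n\leq2.2\cdot5^{|m-n|}b_m$. So for $y\in Y$,
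\[
0\leq(Ay)_m\leq2.01\cdot2.2\cdot\tfrac2{19}\,b_m\leq b_m/2 .
\]
Send $y$ to the sequence which equals $(b_m-(Ay)_m)/(\kappa-1)$ for $m\in F$ and vanishes elsewhere. This maps $Y$ into $Y$ and is a contraction in the supremum norm. Let $y$ be its fixed point, and put $x_m=b_m-(Ay)_m-\kappa y_m$. Then $x_m=-y_m$ on $F$, and $x_m\in[b_m/2,b_m]$ off $F$. Hence $y_m=\max(0,-x_m)$, and~\eqref{eq:green} holds.
\end{proof}

We now embed the recurrence in a compact system. Let
\[
P=(\R/L\Z)\times\Theta\times[-10,10],
\]
with the PL structure given by the coordinates $(x,\theta,t)$, realized as a polyhedron by any PL embedding. We represent $x$ in $[-L/2,L/2]$. The sets $t=-10$ and $t=10$ are the \emph{bottom} and the \emph{top}. Let $P^+$ be $P$ without the bottom, and let $M$ be $P$ without both. Define
\begin{align*}
v^+(x,\theta,t)&=\min\{2t+10,\ t+1,\ t/2+5\},\\
v^-(x,\theta,t)&=\min\bigl\{v^+(x,\theta,t),\ t+k|x|-2x-a(\theta)+\tfrac12\max(0,|t|-1)\bigr\}.
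\end{align*}
Both functions are PL and strictly increasing in $t$. We have $v^+>t$ on $M$, $v^+=t+1$ for $-9\leq t\leq8$, and $v^-\geq t-0.06$ everywhere. The two functions coincide outside
\[
Z=\{(x,\theta,t)\mid|x|\leq0.02,\ |t|\leq4\}.
\]
Let $\beta(t)$ be $-1$ for $t\leq-1$, $t$ for $|t|\leq1$, $1$ for $1\leq t\leq5$, $6-t$ for $5\leq t\leq6$, and $0$ for $t\geq6$.

\begin{defi}
A PL function $v$ on $P$ is \emph{admissible} if it is strictly increasing in $t$ and $v^-\leq v\leq v^+$. For such $v$ and $z=(x,\theta,t)$, put
\[
f_v(z)=\bigl(x+\beta(v(z)),\ \theta+\alpha,\ v(z)\bigr).
\]
For the rest of this section, $f=f_{v^-}$ and $g=f_{v^+}$.
\end{defi}

Each $f_v$ is a PL homeomorphism, being the composite of $z\mapsto(x,\theta,v(z))$ with a shear and a translation. It equals $g$ outside $Z$. For $t\leq-2$, the map $g$ acts on $(x,\theta)$ as the translation by $(-1,\alpha)$, all of whose forward and backward orbits are dense. For $t\geq5$ it acts on $(x,\theta)$ as the translation by $(0,\alpha)$.

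Suppose that $(x_n)$ solves~\eqref{eq:rec} with all $\varepsilon_n=0$, and that $|x_n|\leq b_n$. Then the points $(x_n,\ \theta+n\alpha,\ x_n-x_{n-1})$ form an orbit of $f$, along which $v^-<v^+$. In particular, $f$ has the invariant torus
\[
C=\bigl\{\bigl(b(\theta),\ \theta,\ b(\theta)-b(\theta-\alpha)\bigr)\ \big|\ \theta\in\Theta\bigr\},
\]
which is a circle when $d=3$.

\begin{lemm}\label{lem:entropies}
$\ent(g)=0$ and $\ent(f)\geq\frac14\log2$.
\end{lemm}

\begin{proof}
The non-wandering set of $g$ consists of the top and the bottom, where $g$ is a translation. So $\ent(g)=0$ by (E1).

Given $N$, averaging over $\Theta$ yields a $\theta$ such that $\theta+n\alpha\in E$ for at least $N/4$ of the times $0\leq n<N$. Lemma~\ref{lem:many} gives an orbit of $f$ for every set $F$ of such times. If $n$ lies in exactly one of two such sets, the corresponding values of $x_n$ differ by at least $b_n/2>10^{-4}$. Hence $s(N,\varepsilon)\geq2^{N/4}$ for some $\varepsilon>0$ independent of $N$.
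\end{proof}

Any upward push on $C$ destroys all of these orbits.

\begin{lemm}\label{lem:escape}
Let $v$ be admissible, with $v>v^-$ at some point of $C$. Then every forward orbit of $f_v$ in $P^+$ enters the set $\{t>4\}$ and stays there.
\end{lemm}

\begin{proof}
Since $v=v^+$ for $|t|\geq4$ and $v$ increases with $t$, the sets $\{t>4\}$ and $\{t\geq-4\}$ are forward invariant. Every orbit in $P^+$ enters the latter. Suppose that one never enters the former. Its limit set is then a non-empty compact invariant subset of $\{|t|\leq4\}$. This set projects onto $\Theta$, because translation by $\alpha$ is minimal. So there is an orbit $z_n=(x_n,n\alpha,t_n)$ with $|t_n|\leq4$ for all $n\in\Z$.

If $|t_{n+1}|\geq0.1$, then $x_n$ and $x_{n+1}$ cannot both lie in $[-0.02,0.02]$. One of the two steps from $z_n$ to $z_{n+2}$ then raises $t$ by $1$, and the other lowers it by at most $0.06$. So $t_{n+2}\geq t_n+0.9$. This applies whenever $t_n>0.2$, and repeating it would push $t$ above $4$. It also applies whenever $t_{n+2}<-0.2$, and repeating it backwards would push $t$ below $-4$. Hence $|t_n|\leq0.2$ for all $n$.

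It follows that $v^-(z_n)\leq t_{n+1}<v^+(z_n)$. Therefore $|x_n|\leq0.02$ and $x_{n+1}-x_n=t_{n+1}$, and
\[
t_{n+1}=t_n+k|x_n|-2x_n-a(n\alpha)+\varepsilon_n,\qquad\text{where }\varepsilon_n=v(z_n)-v^-(z_n)\geq0 .
\]
This is~\eqref{eq:rec} with $\theta=0$. By Lemma~\ref{lem:gate}, every $z_n$ lies on $C$ and $v(z_n)=v^-(z_n)$. The $z_n$ are dense in $C$, so $v=v^-$ on $C$, a contradiction.
\end{proof}

No triangulation can prevent such a push.

\begin{lemm}\label{lem:rough}
For every triangulation of $P$, the torus $C$ meets an open cell of dimension $d$.
\end{lemm}

\begin{proof}
Otherwise $C$ is covered by finitely many closed pieces of hyperplanes in the coordinates $(x,\theta,t)$. The part of $C$ over some non-empty open subset of $\Theta$ then lies in a single hyperplane. So $p\,b(\theta)+q\,b(\theta-\alpha)$ is affine on that subset, for some $(p,q)\neq(0,0)$.

This function depends only on the first coordinate $\theta_1$. Taking one-sided derivatives term by term, we see that its slope jumps by $2\cdot10^{-3}(p\lambda^{|j|}+q\lambda^{|j+1|})$ at $\theta_1=-j\alpha_1$. Every interval contains such points with $j\geq0$ and such points with $j<0$. Hence $p+q\lambda=0=p+q\lambda^{-1}$, so $p=q=0$.
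\end{proof}

The pushed maps will be conjugate to $g$ on $P^+$, but the conjugacies need not extend to the bottom. The next two lemmas repair this. A family $(F_s)_{s\in[0,1]}$ is a \emph{(locally) PL isotopy} if $(z,s)\mapsto(F_s(z),s)$ is a (locally) PL homeomorphism and $F_0$ is the identity. The first lemma is the classical fragmentation of isotopies~\cite{HZ}. We recall the argument because we reuse it.

\begin{lemm}\label{lem:frag}
Let $(F_s)$ be a PL isotopy of a compact PL manifold $N$, and let $\mathcal U$ be an open cover of $N$. Then $F_1$ is a composite of PL homeomorphisms, each with compact support in a member of $\mathcal U$.
\end{lemm}

\begin{proof}
For a PL function $\rho\colon N\to[0,1]$, define a PL map by $F_\rho(z)=F_{\rho(z)}(z)$. The preimages of a point $w$ correspond to the fixed points of $s\mapsto\rho(F_s^{-1}(w))$. If the Lipschitz constant of $\rho$ is small, this is a contraction of $[0,1]$ for every $w$, so $F_\rho$ is a homeomorphism.

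Take a PL partition of unity $\psi_1,\dots,\psi_l$ subordinate to $\mathcal U$. Pass from $\rho=0$ to $\rho=1$ by adding $\psi_1/n,\dots,\psi_l/n$ in turn, $n$ times over. Every intermediate function has Lipschitz constant $O(1/n)$. For consecutive functions $\rho$ and $\rho'=\rho+\psi_i/n$, the map $F_\rho^{-1}F_{\rho'}$ is the identity off the support of $\psi_i$. For large $n$ these are the required factors.
\end{proof}

\begin{lemm}\label{lem:end}
Let $h_0,h_1$ be PL homeomorphisms of $P$ which equal $g$ near the bottom. Let $(c_s)$ be a locally PL isotopy of $P^+$ such that $c_sg=gc_s$ near the bottom, uniformly in $s$. If $h_1=c_1h_0c_1^{-1}$ on $P^+$, then $h_1\peq h_0$.
\end{lemm}

\begin{proof}
Fix a triangulation $K$. Looking near an interior point of a $(d-1)$-simplex of the bottom, we find an open ball $O\subseteq(\R/L\Z)\times\Theta$ and $\delta>0$ such that $O\times(-10,-10+\delta)$ lies in one open cell $\sigma$ of $K$.

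The map $g$ generates a free, properly discontinuous action on $M$, and $N=M/\langle g\rangle$ is a compact PL manifold. A homeomorphism of $P^+\times[0,1]$ is proper, so the maps $c_s^{\pm1}$ send points near the bottom to points near the bottom, uniformly in $s$. Every backward orbit of $g$ in $M$ tends to the bottom. Hence $(c_s)$ induces a PL isotopy $(\bar c_s)$ of $N$.

Call an open set $B\subseteq M\cap\{t<-4\}$ \emph{small} if its $g$-iterates are pairwise disjoint and its projection to $(\R/L\Z)\times\Theta$ has diameter less than the radius of $O$. The images of small sets cover $N$. By Lemma~\ref{lem:frag}, $\bar c_1=\bar\nu_1\cdots\bar\nu_r$, where $\bar\nu_j$ has compact support in the image of a small set $B_j$. Let $\nu_j$ be the lift of $\bar\nu_j$ which preserves each $g^i(B_j)$ and is the identity elsewhere. It commutes with $g$.

Near the bottom, $\nu_1\cdots\nu_r$ and $c_1$ are lifts of the same map on a connected set. So $\nu_1\cdots\nu_r=c_1g^l$ there, for some $l\in\Z$. Put $c=c_1h_0^l$. Then $h_1=ch_0c^{-1}$ on $P^+$, and $c=\nu_1\cdots\nu_r$ near the bottom.

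We now cut off each $\nu_j$ inside $\sigma$. Let $h$ be any PL homeomorphism of $P$ which equals $g$ near the bottom. Translation by $(-1,\alpha)$ is a minimal isometry, so $g^{-n}(B_j)\subseteq\sigma$ for arbitrarily large $n$. Choose such an $n$ for which $h=g$ on $U=\bigcup_{i\geq n}g^{-i}(B_j)$. Let $\nu_j'$ be $\nu_j$ on $U$ and the identity on the rest of $P^+$. Let $e$ be $\nu_j$ on $g^{-n}(B_j)$ and the identity on the rest of $P$. Then
\[
(\nu_j')^{-1}\,h\,\nu_j'=he\qquad\text{on }P^+ .
\]
Indeed, both sides equal $g$ on $g^{-i}(B_j)$ for $i>n$, both equal $g\nu_j$ on $g^{-n}(B_j)$, and both equal $h$ off $U$. The map $he$ is a PL homeomorphism of $P$ which agrees with $h$ on $K$ and again equals $g$ near the bottom.

Apply this step for $j=1,\dots,r$ in turn, starting from $h=h_1$, and put $\nu'=\nu_1'\cdots\nu_r'$. The resulting map agrees with $h_1$ on $K$, and on $P^+$ it is the conjugate of $h_0$ by $(\nu')^{-1}c$. Since $(\nu')^{-1}c$ is the identity near the bottom, it extends to a PL homeomorphism of $P$.
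\end{proof}

We can now compare the two maps.

\begin{lemm}\label{lem:fg}
$f\peq g$.
\end{lemm}

\begin{proof}
Fix a triangulation $K$. By Lemma~\ref{lem:rough}, some $z\in C$ lies in an open cell $\sigma$ of dimension $d$. Let $\psi\geq0$ be a PL function which is positive at $z$ and has compact support in the open set $\sigma\cap\{v^-<v^+\}$. For small $\delta>0$, the map $e(x,\theta,t)=(x,\theta,t+\delta\psi(x,\theta,t))$ is a PL homeomorphism supported in $\sigma$, and $v=v^-\circ e$ is admissible. Moreover, $v(z)>v^-(z)$. As $f_v=fe$ agrees with $f$ on $K$, it suffices to show that $f_v\peq g$.

For $s\in[0,1]$ put $v_s=\min\{v^+,\ v+2(1-s)\}$. These functions are admissible and exceed $v^-$ at $z$, with $v_0=v^+$ and $v_1=v$. On $P^+$ define
\[
c_s=\lim_{n\to\infty}f_{v_s}^{-n}g^n,\qquad c_s'=\lim_{n\to\infty}g^{-n}f_{v_s}^n .
\]
We have $f_{v_s}=g$ on the open set $\{t>4\}$, which all orbits in $P^+$ enter by Lemma~\ref{lem:escape}. So both sequences are eventually constant near each point of $P^+\times[0,1]$, and the limits are mutually inverse. Thus $(c_s)$ is a locally PL isotopy with $c_sg=f_{v_s}c_s$. It is proper, and $f_{v_s}=g$ for $t\leq-4$, so $c_sg=gc_s$ near the bottom, uniformly in $s$. Lemma~\ref{lem:end} gives $f_v\peq g$.
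\end{proof}

For the converse, we move the whole difference between $f$ and $g$ into a single cell.

\begin{lemm}\label{lem:gf}
$g\peq f$.
\end{lemm}

\begin{proof}
Fix a triangulation $K$. Choose an open arc $D'\subseteq\R/L\Z$, a non-empty open set $J\subseteq\Theta$ and $0<\delta<1$ such that $D'\times J\times(10-\delta,10)$ lies in one open cell of $K$.

For $z\in M$, the $x$-coordinate of $g^n(z)$ is eventually constant. Let $W$ be the set of $z$ for which this constant lies in the arc $D=(-10,10)$. Then $W$ is open and $g$-invariant. It contains $Z$, since a point of $Z$ changes its $x$-coordinate at most nine times, each time by at most $1$.

Let $\Gamma$ be the group of PL homeomorphisms of $P$ which preserve $\theta$ and have compact support in $W$. Let $\Gamma_i$ consist of those elements whose support projects into $J+i\alpha$. Each $\Gamma_i$ is a normal subgroup of $\Gamma$, so each product $\Gamma_0\cdots\Gamma_i$ is a subgroup. Also $g^{-1}\Gamma_ig=\Gamma_{i-1}$.

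Put $v_s=\min\{v^+,\ v^-+2(1-s)\}$ and $F_s=g^{-1}f_{v_s}$. This is a PL isotopy which is supported in $Z$ and preserves $\theta$, and $f=gF_1$. For some $r$ the sets $J+i\alpha$, $0\leq i\leq r$, cover $\Theta$. Take a subordinate PL partition of unity. If $\rho$ depends only on $\theta$, the map $F_\rho$ from the proof of Lemma~\ref{lem:frag} is a bijection on each fibre of $\theta$, so it belongs to $\Gamma$. Letting $\rho$ run through the partial sums of the partition of unity, we obtain $F_1\in\Gamma_0\cdots\Gamma_r$.

If $i\geq1$, $u\in\Gamma_0\cdots\Gamma_{i-1}$ and $w\in\Gamma_i$, then
\[
w\,(guw)\,w^{-1}=g\,(g^{-1}wg)\,u\in g\,\Gamma_0\cdots\Gamma_{i-1}.
\]
By downward induction on $i$, the map $f$ is PL conjugate to $gu$ for some $u\in\Gamma_0$. Conjugating further by $g^n$, with $n$ large and $n\alpha$ close to $0$, we may assume that $u$ is supported in $D\times J\times(10-\delta,10)$.

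Since $L>30$, there is a PL isotopy $(\phi_s)$ of $\R/L\Z$ with $\phi_1(D)\subseteq D'$. On $\{t>6\}$, the maps $c_s(x,\theta,t)=(\phi_s(x),\theta,t)$ commute with $g$. They extend, by the formula $g^{-n}c_sg^n$, to a locally PL isotopy of $P^+$ which commutes with $g$. Then $c_1(gu)c_1^{-1}=gu'$, where $u'=c_1uc_1^{-1}$ is supported in $D'\times J\times(10-\delta,10)$. So $gu'$ agrees with $g$ on $K$. By Lemma~\ref{lem:end}, some PL conjugate of $gu$, and hence of $f$, agrees with $gu'$ on $K$.
\end{proof}

\begin{thm}\label{thm:three}
For all $d\geq3$ and $c\geq0$ there are two PL homeomorphisms of $\T^{d-1}\times[0,1]$ with the same logic, one of entropy zero and one of entropy greater than $c$.
\end{thm}

\begin{proof}
The polyhedron $P$ is PL homeomorphic to $\T^{d-1}\times[0,1]$. By Lemmas~\ref{lem:transfer}, \ref{lem:fg} and~\ref{lem:gf}, $\Log(P,f)=\Log(P,g)$. A formula is valid for the $n$th power of a map iff the result of replacing each $\Next^{\pm1}$ by $\Next^{\pm n}$ is valid for the map itself. So $\Log(P,f^n)=\Log(P,g^n)$ for all $n\geq1$. By Lemma~\ref{lem:entropies} and (E1), $\ent(g^n)=0$ and $\ent(f^n)\geq\frac n4\log2$.
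\end{proof}

Together with Theorem~\ref{thm:two}, this answers our question.

\begin{cor}
For every natural number $d$ and every real $c\geq0$, the following are equivalent.
\begin{enumerate}
\item Any two systems of dimension at most $d$ with the same logic have the same entropy.
\item Having entropy at most $c$ is modally definable among the connected systems of dimension at most $d$.
\item $d\leq2$.
\end{enumerate}
\end{cor}

\section{Conclusions and Further Work}\label{sec:concl}

Each formula of dynamic polyhedral logic speaks about finitely many regions and finitely many steps. Up to dimension two, such information is enough to recover the entropy, and from dimension three it is not. The failure cannot be repaired by adding spatial operators. The proof of Lemma~\ref{lem:transfer} applies to any operation on polyhedral sets that is invariant under PL homeomorphisms. So Theorem~\ref{thm:three} remains true if the language can also test connectedness or count components.

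Our construction relies on a boundary torus on which every orbit is dense. A ball has no such boundary component, which suggests the following question.

\begin{question}
Does the logic determine the entropy among PL homeomorphisms of the three-dimensional cube?
\end{question}

The construction also relies on orbits drifting from one end of the space to the other. Preservation of volume rules out such a drift.

\begin{question}
Are there two volume-preserving PL homeomorphisms of a compact three-dimensional manifold with the same logic and different entropies?
\end{question}

Finally, the horseshoe formulas do not use $\Next^{-1}$, and Lemma~\ref{lem:sound} does not use invertibility. Lemma~\ref{lem:cross} does.

\begin{question}
Does the $\Next^{-1}$-free logic determine the entropy among arbitrary PL self-maps of two-dimensional polyhedra?
\end{question}

\end{document}
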